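# STRONG CONVERGENCE AND A GEOMETRIC RATE OF A SHRINKING PROJECTION ALGORITHM FOR A NONLINEAR SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Dadashi's strong convergence theorem for the split feasibility problem $z\in C$, $Tz\in D$ to nonlinear operators between uniformly convex spaces. We assume a tangential cone condition with any constant $\eta<1$, on a uniform neighbourhood of $C$, measured through a linear map that is constant on $D$. This covers all bounded linear operators, as well as linear split constraints coupled with a nonlinear equation that satisfies the usual cone condition. The iterates converge strongly to the nearest solution, and residual $\varepsilon$ is reached with $O(\log(1/\varepsilon))$ evaluations of $T$. For a Hilbert domain and a 2-uniformly smooth range, the convex subproblems need $O(1/\varepsilon)$ linear steps in total. Both orders are optimal for deterministic methods. The assumptions of uniform convexity of the range and of constancy on $D$ cannot be omitted.

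**Keywords.** Shrinking projection algorithm; Split feasibility problem; Tangential cone condition; Rate of convergence.

**2020 Mathematics Subject Classification.** 47J25, 47J06, 65J15.

## 1. INTRODUCTION

Let $C$ and $D$ be nonempty closed convex subsets of real Banach spaces $E$ and $X$, and let $T$ be an operator with values in $X$. The split feasibility problem asks for a point of $S=C\cap T^{-1}D$. For linear $T$ it goes back to Censor and Elfving [1], and Byrne's CQ algorithm [2] is the standard method. Strong convergence can be obtained by the shrinking projection method of Takahashi, Takeuchi and Kubota [3]; see [4, 5] for versions in Banach spaces. In 2018, Dadashi proved the following theorem.

**Theorem 1.1.** [6] *Let $E$ be a Hilbert space, let $X$ be uniformly convex and smooth with duality mapping $J_X$, and let $T\ne0$ be bounded and linear with $S\neq\emptyset$. Suppose that $u_n\to u$, $0<r<1$ and $\|T\|/2\le\alpha_n\le a<1$. Starting from $C_1=C$ and $x_1\in E$, put*

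$$\begin{cases} y_n=\alpha_nx_n+(1-\alpha_n)P_C\big(x_n-rT^*J_X(Tx_n-P_DTx_n)\big),\\ C_{n+1}=\{z\in C_n:\langle y_n-z,x_n-y_n\rangle\ge0\},\\ x_{n+1}=P_{C_{n+1}}u_{n+1}.\end{cases}$$

*Then $x_n\to P_Su$ in norm.*

Our aim is to remove the linearity of $T$ and to obtain optimal rates. We work under the following assumption.

**(A)** The spaces $E$ and $Y$ are uniformly convex, $X$ is a Banach space, and $Q:X\to Y$ is linear with $\|Q\|\le1$. For some $r>0$, the operator $T$ is defined on $C^r=\{z:d(z,C)\le r\}$, and $S\ne\emptyset$. There are $\eta\in[0,1)$ and bounded linear operators $A_x:E\to X$ such that

$$\|Tz-Tx-A_x(z-x)\|\le\eta\,\|Q(Tz-Tx)\|,\qquad x\in C,\ z\in C^r.\tag{1.1}$$

A bounded linear $T$ satisfies (1.1) with $Q=0$ and $\eta=0$. For $Q=I$ and $A_x=T'(x)$, it is the tangential cone condition of Hanke, Neubauer and Scherzer [7]. As in [8], $A_x$ need not be a derivative. For $\eta=1$ and $Q=I$, every map satisfies (1.1) with $A_x=0$, so $\eta<1$ is the full useful range.

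The closest earlier work concerns equations, that is, $D=\{b\}$.

- Landweber's method converges for $\eta<1/2$ [7]. Methods that project onto half-spaces or stripes converge for $\eta<1$ [9, 10]. The standard estimate for these methods is $O(\varepsilon^{-2})$ steps to reach residual $\varepsilon$.
- Newton-type methods reduce the residual geometrically, but the results known to us need $\eta$ to be small; see [11, 12]. The elementary estimate for one linearization gives the factor $2\eta/(1-\eta)$, which is a contraction only for $\eta<1/3$.
- In Euclidean spaces, the method of [13] gives acceleration up to a logarithmic factor, provided the squared residual has a Lipschitz gradient.

Suppose that $Q$ is constant on $D$. We prove the conclusion of Theorem 1.1, with geometric decay of the residual, for every $\eta<1$ (Theorem 3.1). For a Hilbert domain, the number of linear steps has the same order as the bound known for linear $T$ (Theorem 3.2). To our knowledge, these rates on the whole range $\eta<1$ are new even for equations in Hilbert spaces. The idea is to run a shrinking projection method in a norm built from the current linearization. Uniform convexity then bounds the number of steps needed to reduce the residual by a fixed factor.

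If $D$ has interior points, constancy of $Q$ on $D$ forces $T$ to be affine. For general $D$ we reach the residual $\tau\operatorname{diam}QD$ for every $\tau>\eta/(1-\eta)$ (Theorem 3.3), and this threshold is sharp (Proposition 3.6). For linear $T$ we claim no new rate: that case follows from the bundle-level methods of [14, 15], which we use as a subroutine.

## 2. PRELIMINARIES

We write

$$\rho(x)=d(Tx,D),\qquad T_xz=Tx+A_x(z-x),\qquad \Delta=\operatorname{diam}QD,$$

and assume $\Delta<\infty$. An *evaluation* at $x$ provides $Tx$ and $A_x$.

Let $\delta_Z$ denote the modulus of convexity of a space $Z$. If $0<\xi\le M$, $\|a\|,\|b\|\le s\le M$ and $\|a-b\|\ge\xi$, then $s\ge\xi/2$, and hence

$$\Big\|\frac{a+b}2\Big\|\le s-\frac\xi2\,\delta_Z(\xi/M).\tag{2.1}$$

For $1\le p\le2$, a space is *$p$-smooth* if its modulus of smoothness is $O(t^p)$. Every space is $1$-smooth. The $\ell_2$-sum of two spaces inherits uniform convexity and $p$-smoothness from its summands [16].

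**Lemma 2.1.** *Assume (A). For $x,y\in C$, $z\in C^r$ and $\|h\|\le r$,*

$$(1-\eta)\|Q(Tz-Tx)\|\le\|QA_x(z-x)\|\le(1+\eta)\|Q(Tz-Tx)\|,\tag{2.2}$$

$$|\rho(z)-d(T_xz,D)|\le\eta\big(\rho(x)+\rho(z)+\Delta\big),\tag{2.3}$$

$$\|QA_xh\|\le\frac{1+\eta}{1-\eta}\big(2\|QA_y(x-y)\|+\|QA_yh\|\big).\tag{2.4}$$

*Moreover, $\|A_x\|$ is bounded on bounded subsets of $C$.*

*Proof.* Inequality (2.2) follows from (1.1) and $\|Q\|\le1$. Inequality (2.3) follows from (1.1) and $\|Q(Tz-Tx)\|\le\rho(x)+\rho(z)+\Delta$.

For (2.4), take $z=x+h$ and apply (2.2), first at $x$ and then twice at $y$:

$$\|QA_xh\|\le(1+\eta)\big(\|Q(Tz-Ty)\|+\|Q(Tx-Ty)\|\big)\le\frac{1+\eta}{1-\eta}\big(\|QA_y(z-y)\|+\|QA_y(x-y)\|\big).$$

Since (1.1) remains true with $Q$ deleted, so does (2.4). Fixing $y$ gives the last assertion. □

**Lemma 2.2.** *Let $Z$ be $p$-smooth. There is $c_Z$ such that, for every nonempty closed convex $B\subset Z$ and every $s\ge0$, the convex function $g=(d(\cdot,B)-s)_+^p$ and any of its subgradients satisfy*

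$$g(v+h)\le g(v)+\langle g'(v),h\rangle+c_Z\|h\|^p.$$

*Proof.* The function $g$ is the $p$th power of the distance to $B'=\{d(\cdot,B)\le s\}$. For $p=1$ it is $1$-Lipschitz, so $c_Z=2$ works.

For $p>1$, the space is reflexive and $v$ has a nearest point $b\in B'$. By [17], the function $\|\cdot\|^p$ satisfies the asserted inequality with its gradient. Apply this at $v-b$ and use $g(v+h)\le\|v-b+h\|^p$. The resulting bound also shows that $g'(v)$ is the gradient of $\|\cdot\|^p$ at $v-b$. □

The next lemma is the accelerated level scheme of Lan [14]; see also [15]. We include its short proof.

**Lemma 2.3.** *Let $E$ be a Hilbert space, $e\in E$ and $1\le p\le2$. Let $f\ge0$ be convex on $E$, with subgradients satisfying $f(z)\le f(x)+\langle f'(x),z-x\rangle+\kappa\|z-x\|^p$. Put $W_0=C$, $w_0=\bar w_0=P_Ce$, $\alpha_i=2/(i+1)$ and*

$$\begin{cases}a_i=(1-\alpha_i)\bar w_{i-1}+\alpha_iw_{i-1},\\ W_i=\{z\in W_{i-1}:f(a_i)+\langle f'(a_i),z-a_i\rangle\le0\},\\ w_i=P_{W_i}e,\qquad \bar w_i=(1-\alpha_i)\bar w_{i-1}+\alpha_iw_i.\end{cases}$$

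*Then $W_i$ contains all zeros of $f$ in $C$. As long as $W_i\ne\emptyset$, we have $\bar w_i\in C$ and, with $R_i=d(e,W_i)$,*

$$\|\bar w_i-e\|\le R_i,\qquad f(\bar w_i)\le4\kappa R_i^p\,i^{1-3p/2}.$$

*Proof.* The inclusion follows from the subgradient inequality. The sets $W_i$ decrease, so $\|w_j-w_{j-1}\|^2\le R_j^2-R_{j-1}^2$. In particular, $\|\bar w_i-e\|\le R_i$.

Since $w_j\in W_j$ and $\bar w_j-a_j=\alpha_j(w_j-w_{j-1})$,

$$f(\bar w_j)\le(1-\alpha_j)f(\bar w_{j-1})+\kappa\alpha_j^p\|w_j-w_{j-1}\|^p.$$

Multiply by $j(j+1)$, sum, and apply Hölder's inequality. This gives

$$i(i+1)f(\bar w_i)\le4\kappa\, i^{2-p}\sum_{j\le i}\|w_j-w_{j-1}\|^p\le4\kappa\, i^{3-3p/2}R_i^p.\qquad\square$$

We now introduce our main tool. Fix $c\in C$, $q\in(0,1)$ and $\sigma\in(\eta,1)$.

**Procedure $\mathcal R(y,\lambda)$.** The input is $y\in C$ and $\lambda>0$ with $\rho(y)\le\lambda$. Put $z_0=y$ and

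$$\Phi(z)=\big(\|z-c\|^2+\lambda^{-2}\|QA_y(z-y)\|^2\big)^{1/2}.$$

For $k=1,2,\dots$, return $z_{k-1}$ if $\rho(z_{k-1})\le q\lambda$. Otherwise put

$$G_k(t)=\{z\in C:d(T_{z_j}z,D)\le t\rho(z_j),\ 0\le j<k\},\qquad v_k=\inf_{G_k(\sigma)}\Phi,$$

and choose any $z_k$ with

$$z_k\in G_k(\sigma+1/k),\qquad\Phi(z_k)\le v_k+1/k.\tag{2.5}$$

Localizing solutions by level sets of the linearized residual is a familiar device [9, 12]. What is new is the use of $\Phi$ and the following uniform bound.

**Lemma 2.4.** *Assume (A), and let $z^*\in S$ and $\gamma\ge0$ with $\eta(1+\gamma)<\sigma$. There is an integer $K$, depending only on $\eta,\sigma,\gamma,q,r,\|z^*-c\|$ and the modulus of convexity of $Z=E\oplus_2Y$, with the following property. If $\rho(y)\le\lambda$ and $\Delta\le\gamma q\lambda$, then $\mathcal R(y,\lambda)$ is well defined and stops after at most $K$ new evaluations. Moreover, for $k\ge1$,*

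$$v_k\le\Lambda:=\|z^*-c\|+2(1+\gamma),\qquad\Phi(z_k)\le M:=\Lambda+1.$$

*Proof.* **Step 1: the sets $G_k$.** Put $\beta=\sigma-\eta(1+\gamma)>0$. Every $z_j$ used in $G_k$ has $\rho(z_j)>q\lambda$. Hence (2.3) gives

$$d(T_{z_j}z^*,D)\le\eta(\rho(z_j)+\Delta)\le(\sigma-\beta)\rho(z_j),$$

that is, $z^*\in G_k(\sigma-\beta)$. By (2.2),

$$\|QA_y(z^*-y)\|\le2(\lambda+\Delta)\le2(1+\gamma)\lambda,$$

so $\Phi(z^*)\le\Lambda$. Therefore (2.5) can be satisfied, $0\le v_1\le v_2\le\dots\le\Lambda$, and $\Phi(z_k)\le M$.

Let $z\in G_k(\sigma+1/k)$ and $\theta=1/(1+k\beta)$. By convexity, $(1-\theta)z+\theta z^*\in G_k(\sigma)$. Thus $v_k\le\Phi(z)+\theta\Lambda$, and

$$\Phi(z)\ge v_k-\frac{\Lambda}{k\beta}\qquad\text{for all }z\in G_k(\sigma+1/k).\tag{2.6}$$

**Step 2: one norm controls all linearization errors.** Put

$$|h|_*=\big(\|h\|^2+\lambda^{-2}\|QA_yh\|^2\big)^{1/2}.$$

Let $x\in C$ with $\Phi(x)\le M$. If $|h|_*=r$, then (2.4) gives $\|QA_xh\|\le2(2M+r)\lambda/(1-\eta)$. By homogeneity, (1.1) and (2.2), every $z\in C$ satisfies

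$$\|Tz-T_xz\|\le B\lambda|z-x|_*,\qquad B=\frac{2}{(1-\eta)^2}\Big(\frac{2M}r+1\Big).\tag{2.7}$$

The constraint $j=0$ in (2.5), together with (1.1) and (2.2) at $y$, gives

$$\rho(z_k)\le\Gamma\lambda,\qquad\Gamma=2+\frac M{1-\eta}.\tag{2.8}$$

**Step 3: many consecutive points are close.** Define

$$\sigma_1=\frac{1+\sigma}2,\qquad\xi=\frac{(1-\sigma_1)q}{2B},\qquad t=\frac\xi4\,\delta_Z(\xi/M)>0.$$

Choose positive integers $\ell,k_0,J$ such that

$$\sigma_1^\ell\,\Gamma\le\frac q2,\qquad\sigma+\frac1{k_0}\le\sigma_1,\qquad\frac{1+\Lambda/\beta}{k_0}\le\frac t2,\qquad\frac\Lambda J\le\frac t2,$$

and let $K=k_0+J\ell$. Suppose that $\rho(z_j)>q\lambda$ for all $j\le K$.

The numbers $v_k$ increase within $[0,\Lambda]$. So some $k\in\{k_0,k_0+\ell,\dots,K-\ell\}$ satisfies $v_{k+\ell}-v_k\le t/2$. The points $z_k,\dots,z_{k+\ell}$ lie in the convex set $G_k(\sigma+1/k)$, and at each of them

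$$\Phi\le s:=v_{k+\ell}+1/k\le M.$$

By (2.6), $\Phi\ge s-t$ at the midpoint of any two of them. Now $\Phi(z)$ is the norm in $Z$ of $(z-c,\lambda^{-1}QA_y(z-y))$, which depends affinely on $z$. Hence (2.1) yields

$$|z_{i+1}-z_i|_*<\xi,\qquad k\le i<k+\ell.$$

**Step 4: the residual decreases.** For these $i$, (2.5) and (2.7) give

$$\rho(z_{i+1})\le d(T_{z_i}z_{i+1},D)+B\lambda\xi\le\sigma_1\rho(z_i)+B\lambda\xi.$$

Iterating and using (2.8), we obtain

$$\rho(z_{k+\ell})\le\sigma_1^\ell\,\Gamma\lambda+\frac{B\lambda\xi}{1-\sigma_1}\le q\lambda,$$

which is a contradiction. □

## 3. MAIN RESULTS

We begin with the extension of Theorem 1.1. The only information about the problem needed to choose $\sigma$ is an upper bound for $\eta$.

**Theorem 3.1.** *Assume (A), and let $Q$ be constant on $D$. Let $\{u_n\}$ be any sequence in $E$. Choose $\lambda_1>0$ with $\lambda_1\ge\rho(c)$, put $y_1=c$ and $\lambda_n=q^{n-1}\lambda_1$, and define*

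$$\begin{cases}C_n=\{z\in C:d(T_{y_n}z,D)\le\lambda_n\},\\ x_n=P_{C_n}u_n,\\ y_{n+1}=\mathcal R(y_n,\lambda_n).\end{cases}\tag{3.1}$$

*More generally, $x_n$ may be any point of $C$ with*

$$d(T_{y_n}x_n,D)\le2\lambda_n,\qquad\|x_n-u_n\|\le d(u_n,C_n).\tag{3.2}$$

*Then the following assertions hold.*

(i) *$S=\bigcap_nC_n$, so $S$ is closed and convex. If $q\le\big(\frac{1-\eta}{1+\eta}\big)^2$, then $C_{n+1}\subset C_n$.*

(ii) *There is $K$, independent of $n$ and of $\{u_n\}$, such that $x_1,\dots,x_n$ require at most $Kn$ evaluations, and*

$$d(Tx_n,D)\le\frac{3\lambda_1}{1-\eta}\,q^{n-1}.$$

(iii) *If $u_n\to u$, then $\{x_n\}$ converges strongly to $P_Su$.*

*Proof.* Here $\Delta=0$, so Lemma 2.4 applies with $\gamma=0$. By induction, $\rho(y_n)\le\lambda_n$, and each stage takes at most $K$ new evaluations. For $z\in C$, (2.3) gives

$$(1-\eta)\rho(z)-\eta\lambda_n\le d(T_{y_n}z,D)\le(1+\eta)\rho(z)+\eta\lambda_n.\tag{3.3}$$

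The right inequality shows that $S\subset C_n$. Thus $C_n$ is nonempty, closed and convex, and $x_n$ is well defined. The left inequality shows that $\rho\le\frac{1+\eta}{1-\eta}\lambda_n$ on $C_n$, so $\bigcap_nC_n=S$.

For $z\in C_{n+1}$, the right inequality now gives

$$d(T_{y_n}z,D)\le\Big(\frac{(1+\eta)^2}{1-\eta}\,q+\eta\Big)\lambda_n.$$

This proves (i). Assertion (ii) follows from (3.2) and the left inequality in (3.3).

Let $u_n\to u$. Since $\|x_n-u_n\|\le d(u_n,S)$,

$$\limsup_{n\to\infty}\|x_n-u\|\le d(u,S).\tag{3.4}$$

Let $w\in C$ be the weak limit of a subsequence of $\{x_n\}$. By (2.3),

$$d(T_wx_n,D)\le(1+\eta)\rho(x_n)+\eta\rho(w).$$

The function $d(T_w\,\cdot\,,D)$ is convex and continuous, hence weakly lower semicontinuous. Since $\rho(x_n)\to0$, we get $\rho(w)=d(T_ww,D)\le\eta\rho(w)$. Thus $w\in S$, and (3.4) forces $w=P_Su$.

Consequently $x_n\rightharpoonup P_Su$ and $\|x_n-u\|\to\|P_Su-u\|$. Uniform convexity of $E$ gives $x_n\to P_Su$. □

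The subproblems in (3.1) can be solved with operations of the kind used in Theorem 1.1. A *linear step* consists of at most:

- one application each of a stored $A_x$, of $Q$, and of their adjoints;
- one value and one subgradient of $d(\cdot,D)$ and of the norm of $Y$;
- one projection onto the intersection of $C$ with finitely many half-spaces.

If $X$ is uniformly convex and smooth, the subgradient of $d(\cdot,D)$ at $v\notin D$ is $J_X(v-P_Dv)/\|v-P_Dv\|$.

**Theorem 3.2.** *In Theorem 3.1, let $E$ be a Hilbert space, let $X$ and $Y$ be $p$-smooth for some $p\in[1,2]$, and let $\{u_n\}$ be bounded. Put $\nu=2p/(3p-2)$. Then points $x_1,\dots,x_n$ satisfying (3.2) can be computed with $O(\lambda_n^{-\nu})$ linear steps in total.*

*Thus residual $\varepsilon$ is reached with $O(\log(1/\varepsilon))$ evaluations and $O(\varepsilon^{-\nu})$ linear steps. For $p=2$, the latter bound is $O(1/\varepsilon)$.*

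*Proof.* All evaluation points lie within distance $M$ of $c$. By Lemma 2.1, the corresponding operators $A_x$ have norms at most some $L$. The constants below depend on the problem and on the parameters, but not on the stage.

**Computing $x_n$.** Apply Lemma 2.3 with $e=u_n$ and

$$f(z)=(d(T_{y_n}z,D)-\lambda_n)_+^p.$$

Lemma 2.2 allows $\kappa=c_XL^p$. The zeros of $f$ in $C$ form the set $C_n$, so $R_i\le d(u_n,C_n)\le d(u_n,S)$. After $O(1+\lambda_n^{-\nu})$ iterations we have $f(\bar w_i)\le\lambda_n^p$, and $x_n=\bar w_i$ satisfies (3.2).

**Computing $z_k$ in $\mathcal R(y,\lambda)$.** For $s=0,\frac1{2k},\frac2{2k},\dots$ in turn, apply Lemma 2.3 with $e=c$ and

$$f_s(z)=(\Phi(z)-s)_+^p+\sum_{j<k}\Big(\frac{d(T_{z_j}z,D)}{\rho(z_j)}-\sigma\Big)_+^p.$$

Since $k\le K$ and $\rho(z_j)>q\lambda$, Lemma 2.2 in $X$ and in $E\oplus_2Y$ allows $\kappa=O((1+L/\lambda)^p)$.

Abandon the level $s$ if $W_i=\emptyset$ or $R_i>s$. Accept $z_k=\bar w_i$ if $f_s(\bar w_i)\le(2k)^{-p}$.

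A zero of $f_s$ in $C$ is a point of $G_k(\sigma)$ with $\Phi\le s$, and such a point lies within distance $s$ of $c$. Hence a level is abandoned only if $s\le v_k$. Every level tried therefore satisfies

$$s\le v_k+\frac1{2k}\le M,$$

and at most $2K\Lambda+2$ levels are tried. By Lemma 2.3, each is abandoned or accepted within $O(1+\lambda^{-\nu})$ iterations. The accepted point satisfies (2.5).

Each iteration costs $O(K)$ linear steps. So stage $m$ costs $O(1+\lambda_m^{-\nu})$ linear steps, and summing over $m\le n$ completes the proof. □

We next drop the assumption that $Q$ is constant on $D$.

**Theorem 3.3.** *Assume (A) and $\Delta<\infty$. Let $\tau>\eta/(1-\eta)$, and choose $\sigma\in(\eta(1+1/\tau),1)$. If $0<\varepsilon<\rho(c)$ and $\varepsilon\ge\tau\Delta$, then a point $y\in C$ with $d(Ty,D)\le\varepsilon$ is found with at most*

$$1+K\big\lceil\log_{1/q}(\rho(c)/\varepsilon)\big\rceil$$

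*evaluations, where $K$ is independent of $\varepsilon$ and $\Delta$. If the spaces are as in Theorem 3.2, then $O(\varepsilon^{-\nu})$ linear steps suffice.*

*Proof.* Let $m=\lceil\log_{1/q}(\rho(c)/\varepsilon)\rceil$ and $\lambda_n=\varepsilon q^{n-1-m}$. Put $y_1=c$ and $y_{n+1}=\mathcal R(y_n,\lambda_n)$ for $n\le m$.

We have $\rho(c)\le\lambda_1$, and $q\lambda_n\ge\varepsilon\ge\tau\Delta$ for $n\le m$. Thus Lemma 2.4 applies with $\gamma=1/\tau$, and $\rho(y_{m+1})\le\varepsilon$. The linear steps are counted as in Theorem 3.2. □

Two special cases deserve separate statements. The first recovers the conclusion of Theorem 1.1, without its restriction $\|T\|<2$.

**Corollary 3.4.** *Let $E$ be a Hilbert space, let $X$ be a Banach space, and let $T$ be bounded and linear with $S\ne\emptyset$. Let $u_n\to u$ and $\lambda_n=q^{n-1}\lambda_1$, where $\lambda_1\ge\rho(c)$ is positive. Apply Lemma 2.3 with $p=1$, $e=u_n$ and $f=(d(T\cdot,D)-\lambda_n)_+$, and let $x_n$ be the first $\bar w_i$ with $f(\bar w_i)\le\lambda_n$. Then $x_n\to P_Su$ in norm.*

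*Proof.* Take $Q=0$, $\eta=0$ and $A_x=T$. Then $T_y=T$ for all $y$, so the points $y_n$ need not be computed. The points $x_n$ satisfy (3.2). □

**Corollary 3.5.** *Let $E$ and $Y$ be uniformly convex. Let $B$ be a bounded linear operator from $E$ into a Banach space $X_1$, and let $D_1\subset X_1$ be closed and convex. Let $F:C^r\to Y$ satisfy (1.1) with $Q=I$ and some $\eta<1$. Suppose that*

$$S=\{z\in C:Bz\in D_1,\ Fz=b\}\neq\emptyset.$$

*If $u_n\to u$, then (3.1), applied to $T=(B,F)$ and $D=D_1\times\{b\}$, converges strongly to $P_Su$. Moreover,*

$$d(Bx_n,D_1)+\|Fx_n-b\|=O(q^n),$$

*with a bounded number of evaluations of $F$ per stage.*

*Proof.* Apply Theorem 3.1 with $X=X_1\oplus_2Y$ and with $Q$ the projection onto $Y$. □

We turn to sharpness. For linear equations in Hilbert spaces, deterministic methods need at least of order $1/\varepsilon$ applications of the operator and its adjoint in the worst case [18]. So the number of linear steps in Theorem 3.2 has the optimal order for $p=2$.

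For the other bounds, a *method* is a deterministic rule that knows the spaces, $C$, $D$, $Q$ and $\eta$, makes $N$ successive evaluations, and returns a point $y$. Each evaluation reveals $Tx$ and the whole operator $A_x$. We use the resisting-oracle technique of [19].

**Proposition 3.6.** *Let $C=E$, $Y=X$ and $Q=I$, and let $\mathcal I$ be an uncountable set. In each case below, for every $N$ and every method, there is a problem satisfying (1.1), with $\|A_x\|\le1$ and a solution in the unit ball, for which the stated bound holds.*

(i) *Let $E=X=\mathbb R$, $D=\{0\}$ and $0<\eta<1$. Then $\rho(y)\ge\frac12(\eta/4)^{N+1}$.*

(ii) *Let $E=\ell_2(\mathcal I)$, $X=\ell_\infty(\mathcal I)$, $D=\{0\}$ and $\eta=17/20$. Then $\rho(y)\ge\frac35(N+1)^{-1/2}$.*

(iii) *Let $E=\ell_2(\mathcal I)$, $0<\eta<1$ and $0<\tau<\eta/(1-\eta)$. Then $\rho(y)\ge\tau\operatorname{diam}D>0$, for a uniformly convex $X$ and a bounded $D$ that depend only on $\eta$ and $\tau$.*

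*Proof.* Throughout, we regard the output $y$ as the $(N+1)$st query.

(i) Let $\gamma=\eta/(1+\eta)<1/2$. If $\psi$ is $\gamma$-Lipschitz, then $Tx=x-\psi(x)$ satisfies (1.1) with $A_x=1$.

Start from $\psi_0=0$ and $c_0=0$, and put $r_j=(\gamma/2)^j$. Suppose that $\psi_j$ is $\gamma$-Lipschitz and equals $c_j$ on $I_j=(c_j-r_j,c_j+r_j)$. Define

$$\psi_{j+1}(x)=\psi_j(x)\pm\gamma\min\{r_j/2,\,(r_j-|x-c_j|)_+\},\qquad c_{j+1}=c_j\pm r_{j+1}.$$

Then $\psi_{j+1}$ is $\gamma$-Lipschitz, equals $\psi_j$ outside $I_j$, and equals $c_{j+1}$ on $I_{j+1}\subset I_j$.

The two possible intervals $I_{j+1}$ are disjoint. Choose one that avoids query $j+1$, and answer that query using $\psi_{j+1}$. All answers are consistent with $\psi=\psi_{N+1}$. The solution is $c_{N+1}\in(-1,1)$, and

$$|Ty|\ge(1-\gamma)r_{N+1}\ge\tfrac12(\eta/4)^{N+1}.$$

(ii) Let $m=N+1$ and $\Omega=\{1,\dots,m\}\times\mathcal I$. Identify $E$ with $\ell_2(\Omega)$, and $X$ with $\ell_\infty(\Omega)\oplus_\infty\ell_\infty^m$. For $\omega\in\mathcal I^m$, write

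$$x_k=x(k,\omega_k),\qquad\chi_k(x)=\min\{1,(x_1)_+,\dots,(x_{k-1})_+\}.$$

Define $Tx=(f,g)$ by

$$f_{k,i}=x(k,i)-\tfrac12\pm\tfrac12\chi_k(x),\qquad g_k=\tfrac35(x_k-1),$$

with the minus sign exactly when $i=\omega_k$. The indicator of $\{(k,\omega_k):k\le m\}$ is a zero of $T$, and it has norm $\sqrt m$.

Let $l$ be the first index with $x_l\le0$, or $l=m$ if there is none. Put $A_xh=(h,g')$, where

$$g'_k=\tfrac35h_k\quad(k\le l),\qquad g'_k=\tfrac3{20}h_l\quad(k>l).$$

To verify (1.1), let $z=x+h$ and $\mu=\|Tz-Tx\|$. The component $g$ gives $|h_k|\le\frac53\mu$ for all $k$. So the linearization error in $f$ is at most $\frac56\mu$.

The error in $g_k$ vanishes for $k\le l$. For $k>l$ we have $\chi_k(x)=0$ and $0\le\chi_k(z)\le(h_l)_+$. The coordinate $f_{k,\omega_k}$ then gives

$$-\mu\le h_k\le\mu+\tfrac12(h_l)_+.$$

Consequently,

$$\big|\tfrac35h_k-\tfrac3{20}h_l\big|\le\tfrac35\mu+\tfrac3{20}|h_l|\le\tfrac{17}{20}\mu.$$

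Each query has countable support. At query $j$, choose $\omega_j$ so that $(j,\omega_j)$ lies outside the supports of queries $1,\dots,j$. The $j$th query $x$ then has $x_k=0$ for all $k\ge j$. It follows that $Tx$ and $A_x$ depend only on $\omega_1,\dots,\omega_j$, so the answers are consistent. Finally, $y_m=0$ gives $\|Ty\|\ge3/5$. Running the argument with $x\mapsto m^{-1/2}T(\sqrt m\,x)$ proves the claim.

(iii) For $1<s\le2$ with conjugate exponent $s'$, put

$$X=\mathbb R\oplus_s\ell_{s'}(\mathcal I),\qquad\kappa=\eta(1-\eta^s)^{-1/s},\qquad D=\{\kappa\}\times\overline{\operatorname{conv}}\{e_i:i\in\mathcal I\}.$$

For $\omega\in\mathcal I$, let $Tx=(\kappa x(\omega),x)$ and $A_xh=(0,h)$. Since $\kappa(1+\kappa^s)^{-1/s}=\eta$, condition (1.1) holds. The point $e_\omega$ is a solution.

Answer each query $x$ by $(0,x)$, and then choose $\omega$ outside the supports of all the queries. This gives $\rho(y)\ge\kappa$. As $s\downarrow1$,

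$$\frac{\kappa}{\operatorname{diam}D}=2^{-1/s'}\kappa\longrightarrow\frac\eta{1-\eta},$$

so it remains to take $s$ close to $1$. □

By (i), the number of evaluations in Theorem 3.1 has the optimal order when $\eta>0$. By (ii), the geometric rate can fail without uniform convexity of $Y$. By (iii), the threshold in Theorem 3.3 cannot be lowered, so constancy of $Q$ on $D$ cannot be omitted from Theorem 3.1. Note that these examples use the freedom in (A) to take operators $A_x$ that are not derivatives. Also, we do not optimize $K$, and our bound for it grows as $\eta\to1$.

The following example shows that allowing every $\eta<1$ removes a smallness assumption on the nonlinearity.

**Example 3.7.** Let $Y$ be a Hilbert space, and let $B:E\to Y$ be bounded and linear. Let $\ell$ be a continuous affine function with $0<m_1\le\ell\le m_2$ on $C^r$. Let $G:Y\to Y$ be $a$-strongly monotone and $L$-Lipschitz, not necessarily differentiable. Put

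$$Vx=\frac{Bx}{\ell(x)},\qquad F=G\circ V,\qquad A_x=\frac{am_1}{m_2}V'(x).$$

A direct calculation gives $V'(x)(z-x)=\frac{\ell(z)}{\ell(x)}(Vz-Vx)$. Hence $A_x(z-x)=t(Vz-Vx)$ for some $t$ with $a(m_1/m_2)^2\le t\le a$. Therefore

$$\begin{aligned}\|Fz-Fx-A_x(z-x)\|^2&\le\|Fz-Fx\|^2-t(2a-t)\|Vz-Vx\|^2\\&\le\Big(1-\frac{a^2m_1^2}{L^2m_2^2}\Big)\|Fz-Fx\|^2.\end{aligned}$$

So Corollary 3.5 applies to every consistent system with this $F$, however large the ratios $L/a$ and $m_2/m_1$ are.
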